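\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Marginal Independence, Latent Variables and Tree-Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

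\begin{document}

\begin{abstract}
Marginal independence patterns are usually attributed to unobserved common causes. We determine which latent variable models reproduce a given marginal independence model. A model with independent latent variables contains the independence model, for all finite state spaces, if and only if the child sets of its latent variables cover the branches of an elimination forest. Otherwise it misses some distribution in the model by a total variation distance arbitrarily close to one. For a bi-directed graph, the number of variables that one hidden cause must be allowed to affect is therefore the tree-depth of the graph. The same parameter governs small state spaces. With four states, this number is bounded on a class of graphs exactly when tree-depth is. With binary variables, it equals the tree-depth once enough pendant vertices are attached, and so it is unbounded even on trees. Finally, if latent classes may have negative weights, then one latent variable per edge gives exactly the bi-directed graph model.
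\end{abstract}

\maketitle

\section{Introduction}

Ever since Wright (1921), a two-headed arrow in a path diagram has been read as the trace of a common cause that was not recorded. A graph made of such arrows can be turned into a statistical model in two ways. The first is to impose the marginal independences indicated by the missing edges (Cox and Wermuth, 1993; Richardson, 2003). Drton and Richardson (2008) did this for contingency tables, and parametrized the resulting models by the M\"obius parameters of connected sets. The second is to introduce independent latent variables and let each observed variable depend on some of them, which gives a latent class model. Drton and Richardson left the precise relationship between the two constructions as an open problem.

Later work has treated latent variables placed on the cliques of the graph. The latent class model then has the same dimension as the independence model (Evans, 2018). It is a proper subset as soon as the graph has an induced four-chain or four-cycle, because it obeys inequalities of Bell type (Fritz, 2012; Evans, 2016, 2023). So the obvious hidden causes do not suffice. These results do not say which hidden causes do.

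In this paper we answer that question for every marginal independence hypothesis, graphical or not. One can always generate a distribution in the model by deleting a vertex, generating the remaining components separately, and then drawing the deleted variable given the others. This recursion defines an \emph{elimination forest}, and it uses one latent variable for each branch of the forest. Our main result, Theorem~\ref{thm:main}, says that nothing else works. A latent structure that covers the branches of no elimination forest fails on some state space, and it fails by almost the largest possible distance.

The twin study of Drton and Richardson shows what this means. Alcohol dependence $A_i$ and depression $D_i$ are recorded for twins $i=1,2$, and the hypothesis is
\begin{equation}\label{eq:twin}
A_1\ind D_2,\qquad A_2\ind D_1 .
\end{equation}
It is motivated by four independent factors, each acting on two of the variables. Suppose the traits may be graded on arbitrary finite scales, and ask which factors account for all distributions satisfying (\ref{eq:twin}). Factors for all six pairs are not enough. Up to exchanging the twins, it is necessary and sufficient that some factor act on $A_1,D_2,A_2$ and some factor act on $A_1,D_2,D_1$. In particular, a hidden cause must be shared by two variables that are independent.

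We set up the two kinds of model in \S\ref{sec:models}. The criterion and its consequences are given in \S\ref{sec:forests}, and its necessity is proved in \S\ref{sec:necessity}. That proof uses many states. In \S\ref{sec:binary} a second construction shows that tree-depth also controls the size of the hidden causes for variables with four states, and for binary variables on graphs with many pendant vertices. In \S\ref{sec:signed} we show that positivity of the latent weights is the only source of the discrepancy. Earlier work and remaining questions are discussed in \S\ref{sec:discussion}, and three auxiliary lemmas are proved in the Appendix.

\section{Bi-directed graphs and latent variables}\label{sec:models}

Let $X=(X_v\mid v\in V)$ be a random vector with $n=|V|$ components, each having a finite state space. A \emph{marginal independence hypothesis} is a collection $\cS$ of pairs $\{A,B\}$ of disjoint non-empty subsets of $V$. The model $\bB(\cS)$ consists of the distributions under which $X_A\ind X_B$ for all these pairs. A bi-directed graph $G$ supplies the pairs with no edge between $A$ and $B$, and we then write $\bB(G)$. For binary variables this is the model of Drton and Richardson. Pairwise independence patterns and $k$-wise independence are further special cases.

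Call a non-empty set $C\subseteq V$ \emph{connected} if, whenever $\{A,B\}\in\cS$ and $C\subseteq A\cup B$, we have $C\subseteq A$ or $C\subseteq B$. For a graph this is the usual notion. Let $\cC$ be the family of connected sets, and let $[D]$ be the family of maximal connected subsets of a set $D\subseteq V$. The factorization lemma of Drton and Richardson carries over to this setting.

\begin{lemma}\label{lem:factor}
The family $[D]$ is a partition of $D$. A distribution belongs to $\bB(\cS)$ if and only if, for every $D\subseteq V$, the vectors $X_C$, $C\in[D]$, are mutually independent.
\end{lemma}

\begin{proof}
Singletons are connected. If two intersecting connected sets lie in $A\cup B$, then they lie on the same side, so their union is connected. This gives the partition.

If $D$ is non-empty and not connected, some pair in $\cS$ splits it into non-empty sets $D\cap A$ and $D\cap B$. These are independent under $\bB(\cS)$, and $[D]=[D\cap A]\cup[D\cap B]$. Mutual independence follows by induction on $|D|$. Conversely, for $\{A,B\}\in\cS$ each member of $[A\cup B]$ lies in $A$ or in $B$, so their mutual independence gives $X_A\ind X_B$.
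\end{proof}

\begin{definition}
A \emph{latent structure} is a family $\cH=(H_1,\dots,H_L)$ of sets with union $V$. The model $\bL(\cH)$ consists of the distributions of vectors of the form
\begin{equation}\label{eq:latent}
X_v=f_v(U_\lambda\mid v\in H_\lambda),\qquad v\in V,
\end{equation}
where $U_1,\dots,U_L$ are independent, with arbitrary state spaces, and the $f_v$ are measurable. The elements of $H_\lambda$ are the \emph{children} of $U_\lambda$.
\end{definition}

Noise private to $X_v$ can be appended to one of its latent parents. Thus $\bL(\cH)$ includes all latent class models with these child sets, whatever the numbers of classes.

Let $\cH_k$ be the family of all sets with at most $k$ elements. We write $\kappa_r(G)$ for the least $k\ge1$ such that $\bB(G)\subseteq\bL(\cH_k)$ when every variable has $r$ states. This is the number of variables that one hidden cause must be allowed to affect, with no restriction on the number or the position of the causes. It is non-decreasing in $r$. We measure approximation by the total variation distance
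\[
\dtv(P,Q)=1-\sum_\xi\min\{P(\xi),Q(\xi)\}.
\]

\section{Elimination forests}\label{sec:forests}

\begin{definition}
An \emph{elimination forest} is obtained as follows. From each $C\in[V]$ choose a vertex $w$, and repeat this for each member of $[C\setminus\{w\}]$ until no vertices remain. Let $C_w$ be the connected set from which $w$ was chosen. The \emph{branch} of $v$ is
\[
\br(v)=\{w\in V: v\in C_w\}.
\]
The \emph{tree-depth} is the minimum of $\max_v|\br(v)|$ over all elimination forests.
\end{definition}

For a graph this is the usual tree-depth $\td(G)$; see Ne\v{s}et\v{r}il and Ossona de Mendez (2012, Ch.~6). We say that $\cH$ \emph{covers} a forest if each branch is contained in a member of $\cH$. A forest also defines a directed acyclic graph (DAG) on $V$, in which the parents of $w$ are the vertices of $C_w\setminus\{w\}$. For any DAG $F$ on $V$, let $\bM(F)$ be the family of distributions that factorize according to $F$.

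\begin{lemma}\label{lem:suff}
If $\cH$ covers an elimination forest with DAG $F$, then $\bB(\cS)\subseteq\bM(F)\subseteq\bL(\cH)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor}, a distribution in $\bB(\cS)$ is the product of its margins on the members of $[V]$, and
\[
p(x_{C_w})=p(x_w\mid x_{C_w\setminus\{w\}})\prod_{C\in[C_w\setminus\{w\}]}p(x_C).
\]
Iterating gives the factorization according to $F$.

For a distribution in $\bM(F)$, write $X_w$ as a function of its parents and of a noise term $e_w$, the noise terms being independent. Since $v\in C_w$ implies $C_v\subseteq C_w$, substitution expresses $X_w$ in terms of $(e_v\mid v\in C_w)$. Thus $e_v$ affects only the variables in $\br(v)$, and it can be made part of a latent variable whose children include $\br(v)$.
\end{proof}

The main theorem is a converse in a strong form.

\begin{theorem}\label{thm:main}
For a marginal independence hypothesis $\cS$ and a latent structure $\cH$, the following are equivalent.
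\begin{itemize}
\item[(i)] $\bB(\cS)\subseteq\bL(\cH)$ for all finite state spaces.
\item[(ii)] There is $\delta>0$ such that, for all finite state spaces, every $P\in\bB(\cS)$ satisfies $\dtv(P,Q)\le1-\delta$ for some $Q\in\bL(\cH)$.
\item[(iii)] $\cH$ covers an elimination forest.
\item[(iv)] There is a DAG $F$ on $V$ such that $\bB(\cS)\subseteq\bM(F)\subseteq\bL(\cH)$ for all finite state spaces.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:suff} shows that (iii) implies (iv). It is clear that (iv) implies (i) and that (i) implies (ii). That (ii) implies (iii) is Proposition~\ref{prop:hard} below.
\end{proof}

The worst-case distance from $\bB(\cS)$ to $\bL(\cH)$, taken over all state spaces, is therefore either zero or one. By (iv), the two models can be equal for all state spaces only if both are the model of a DAG without latent variables. For graphs, this last fact also follows from Evans (2023).

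\begin{corollary}\label{cor:td}
For every bi-directed graph $G$ we have $\kappa_r(G)\le\td(G)$, with equality for all sufficiently large $r$. If a DAG with hidden variables has an observed margin that contains $\bB(G)$ for all state spaces, then one of its vertices has at least $\td(G)$ observed descendants, a vertex counting as its own descendant.
\end{corollary}

\begin{proof}
The structure $\cH_k$ covers a forest if and only if $k\ge\td(G)$. In a DAG model each variable is a function of the independent noise terms of its ancestors. The observed margin is therefore contained in $\bL(\cH)$, where $\cH$ lists the sets of observed descendants of the vertices.
\end{proof}

\begin{example}({\it Four-cycle}).
Consider the hypothesis (\ref{eq:twin}). If $A_1$ is chosen first, the chain $A_2\leftrightarrow D_2\leftrightarrow D_1$ remains. Choosing $D_2$ next gives the maximal branches $\{A_1,D_2,A_2\}$ and $\{A_1,D_2,D_1\}$. Either of the other choices gives a branch equal to $V$. By the symmetry of the cycle, this proves the statement made in the introduction.
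\end{example}

\begin{example}({\it Chains}).\label{ex:chain}
The chain on $n$ vertices has tree-depth $\lceil\log_2(n+1)\rceil$. Although each variable has at most two neighbours, the hidden causes must have logarithmically many children. Moreover, the vertex chosen first lies in every branch. Hence, in any connected graph, some variable must share a latent parent with every other variable, however distant.
\end{example}

The next example shows that the state spaces in Theorem~\ref{thm:main} cannot in general be restricted to be binary.

\begin{example}({\it Three-wise independence}).\label{ex:three}
Let $V=\{1,2,3,4\}$, and let any three variables be mutually independent. The connected sets are $V$ and the singletons. The structure $\cH=(\{1,2\},\{2,3\},\{3,4\})$ covers no forest, because no vertex shares a member of $\cH$ with all the others. Nevertheless $\bL(\cH)$ contains the binary model.

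To see this, label the states so that $\pi_v=P(X_v=1)\le1/2$. We may assume $\pi_v>0$, since otherwise the variables are mutually independent. Put $\alpha=\max_v\pi_v$, $t=\{(1-\alpha)/\alpha\}^{1/2}$ and $\pi=\prod_v\pi_v$. A distribution in the model is determined by its univariate margins and by $\beta=E\prod_v(X_v-\pi_v)$. Non-negativity of the cells with three or four ones gives $-\pi\le\beta\le t^2\pi$. Let $U_1,U_2,U_3$ be independent, equal to $t$ with probability $\alpha$ and to $-1/t$ otherwise. They have mean zero and variance one. Given these, let the $X_v$ be independent with success probabilities
\[
\pi_1(1+cU_1),\quad \pi_2(1+U_1U_2),\quad \pi_3(1+U_2U_3),\quad \pi_4(1+tU_3).
\]
These lie in $[0,1]$ for $-1/t\le c\le t$. Any three variables are independent, and $\beta=ct\pi$ runs through the whole permitted range.
\end{example}

\section{Necessity of the criterion}\label{sec:necessity}

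We construct a single distribution that tests all latent structures with a given number of latent variables.

\begin{proposition}\label{prop:hard}
Fix $\cS$, an integer $L\geq 1$ and $\delta\in(0,1)$. There are finite state spaces and a distribution $P\in\bB(\cS)$ with the following property. If $\cH$ has $L$ members and $\dtv(P,Q)\le1-\delta$ for some $Q\in\bL(\cH)$, then $\cH$ covers an elimination forest. The logarithm of the number of states is bounded by a polynomial in $n$, $L$, $|\cC|$ and $\log(1/\delta)$.
\end{proposition}

Define
\begin{equation}\label{eq:constants}
\eta=\frac{\delta}{2L^n},\qquad N=\Big\lceil\frac{6n}{\eta}\Big\rceil,\qquad \gamma=\frac{\eta}{2N^n},\qquad
q=\Big\lceil\max\Big\{4N^{3n^2},\frac{2}{\delta\gamma^L}\Big\}\Big\rceil .
\end{equation}
Give each vertex an independent uniform \emph{input} $x_v\in\ZZ_q$. For each connected set $C$ fix a function $g_C:\ZZ_q^C\to\ZZ_q$. Given the inputs, and independently for different $C$, draw \emph{shares} $(a_{v,C}\mid v\in C)$ uniformly from the solutions in $\ZZ_q^C$ of
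\begin{equation}\label{eq:share}
\sum_{v\in C}a_{v,C}=g_C(x_C).
\end{equation}
Let $X_v$ consist of $x_v$ and all shares $a_{v,C}$ with $v\in C$, and let $P$ be the distribution of $X$. Each variable has at most $q^{1+|\cC|}$ states, which gives the bound stated in the proposition.

A proper subset of the shares of $C$ is uniform, whatever the inputs. The probability function of $X_D$ is therefore proportional to the product of the indicators of (\ref{eq:share}) over the connected sets $C\subseteq D$. Each such $C$ lies in one member of $[D]$. Hence $P\in\bB(\cS)$ by Lemma~\ref{lem:factor}.

We need two lemmas, both proved in the Appendix. The first says that a random $g_C$ has few solutions that can be assembled from short lists.

\begin{lemma}\label{lem:lists}
The functions $g_C$ can be chosen so that the following holds for all $C\in\cC$ and $1\le s\le N^n$. If $S_v\subseteq\ZZ_q^2$, $v\in C$, have at most $s$ elements each, then fewer than $3ns$ different vectors $x_C$ occur in solutions of (\ref{eq:share}) with $(x_v,a_{v,C})\in S_v$ for all $v\in C$.
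\end{lemma}

The second lemma concerns a product $(\Omega,\mu)$ of $L$ probability spaces. A \emph{$\lambda$-section} of a set is obtained by fixing all coordinates other than the $\lambda$-th, and it is measured in the $\lambda$-th factor.

\begin{lemma}\label{lem:cover}
If $\mu(E)\le\gamma^L$, then $E$ can be partitioned into measurable sets $E_1,\dots,E_L$ such that every $\lambda$-section of $E_\lambda$ has measure at most $\gamma$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Choose the $g_C$ as in Lemma~\ref{lem:lists}. Represent $Q$ as in (\ref{eq:latent}) on the product space $(\Omega,\mu)$ of its latent variables. The idea is to attribute the randomness of each input to one latent variable, and then to show that each connected set has a vertex that sees all the latent variables so named.

\emph{Step 1: one latent variable for each input.}
Let $R$ be the set of cells $\xi$ with $Q(\xi)>0$ and $P(\xi)\ge\delta Q(\xi)/2$. The cells outside $R$ contribute at most $\delta/2$ to $\sum_\xi\min\{P(\xi),Q(\xi)\}$, and this sum is at least $\delta$. So the event $A=\{X\in R\}$ has $\mu(A)\ge\delta/2$. All equations (\ref{eq:share}) hold on $A$, and for all $v\in V$ and $z\in\ZZ_q$,
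\[
\mu(A\cap\{x_v=z\})\le\frac{2}{\delta}P(x_v=z)=\frac{2}{\delta q}\le\gamma^L .
\]
Apply Lemma~\ref{lem:cover} to each set $A\cap\{x_v=z\}$. For each $v$, this assigns an index in $\{1,\dots,L\}$ to every point of $A$. There are $L^n$ possible vectors of indices. Hence there are a vector $(\lambda(v)\mid v\in V)$ and an event $A'\subseteq A$ with $\mu(A')\ge\eta$ such that, for all $v$ and $z$,
\begin{equation}\label{eq:thin}
\text{every $\lambda(v)$-section of $A'\cap\{x_v=z\}$ has measure at most $\gamma$.}
\end{equation}

\emph{Step 2: every connected set $C$ satisfies}
\begin{equation}\label{eq:root}
C\cap\bigcap_{v\in C}H_{\lambda(v)}\ne\emptyset .
\end{equation}
Suppose this fails for $C$. Let $J=\{\lambda(v):v\in C\}$ and $d=|J|\le n$. Draw $N$ independent copies of $U_\lambda$ for each $\lambda\in J$, and one copy of each other latent variable. An index $i\in\{1,\dots,N\}^J$ selects one copy for each $\lambda\in J$. It thereby defines a point $u(i)\in\Omega$ with distribution $\mu$.

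Let $i\ne i'$, and choose $v\in C$ with $i_{\lambda(v)}\ne i'_{\lambda(v)}$. Condition on all draws except the copy of $U_{\lambda(v)}$ used by $i'$. This fixes $u(i)$, so (\ref{eq:thin}) gives
\[
\Pr\{u(i')\in A',\ x_C(u(i'))=x_C(u(i))\}\le\gamma .
\]
Call $i$ \emph{good} if $u(i)\in A'$ and no other index $i'$ with $u(i')\in A'$ has the same value of $x_C$. The expected number of good indices is at least
\[
N^d(\eta-N^d\gamma)\ge\eta N^d/2 .
\]
Fix a realization with at least this many good indices. They give solutions of (\ref{eq:share}) with pairwise different vectors $x_C$.

As (\ref{eq:root}) fails, each $w\in C$ lies outside $H_\lambda$ for some $\lambda\in J$. Hence $X_w(u(i))$ does not depend on one of the coordinates of $i$, and it takes at most $N^{d-1}$ values. Lemma~\ref{lem:lists} with $s=N^{d-1}$ now gives $\eta N^d/2<3nN^{d-1}$. This contradicts (\ref{eq:constants}) and proves (\ref{eq:root}).

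\emph{Step 3: the forest.}
Build an elimination forest by always choosing from a connected set $C$ a vertex in the intersection (\ref{eq:root}). If $w\in\br(v)$, then $v\in C_w$, and so $w\in H_{\lambda(v)}$. Thus $\br(v)\subseteq H_{\lambda(v)}$ for every $v$.
\end{proof}

\begin{remark}
The zero cells of $P$ are not essential. Replace each variable, independently and with small probability, by a uniform draw from its state space. This preserves all marginal independences, makes every cell positive and moves $P$ arbitrarily little. Theorem~\ref{thm:main} therefore also holds for the positive distributions in $\bB(\cS)$.
\end{remark}

\section{Binary variables and other small state spaces}\label{sec:binary}

In \S\ref{sec:necessity} the number of states grows with the graph. We now keep it fixed. Let $G^{+m}$ be the graph obtained from $G$ by joining $m$ new pendant vertices to each vertex.

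\begin{theorem}\label{thm:small}
\begin{itemize}
\item[(a)] For every bi-directed graph $G$ and all sufficiently large $m$,
\[
\kappa_2(G^{+m})=\td(G^{+m})=\td(G)+1 .
\]
\item[(b)] For every $k$ there is $\ell$ such that $\kappa_4(G)>k$ whenever $G$ contains a path on $\ell$ vertices. Consequently, for each $r\ge4$, the number $\kappa_r$ is bounded on a class of graphs if and only if tree-depth is bounded on that class.
\end{itemize}
\end{theorem}

Taking $G$ in (a) to be a chain shows that binary models on trees require hidden causes with arbitrarily many children. This is in contrast to Gaussian models on trees, for which two children always suffice (Agler et al., 1988).

Both parts come from one construction, in which an input is spread over many variables. Fix a graph $G$ on $V$ and put $\varepsilon=2^{-n}$. Replace each $v\in V$ by a block $T_v$ of at most $m+1$ \emph{sites}, and write $T_C=\bigcup_{v\in C}T_v$. In each block, exactly $m$ sites are \emph{input sites} and at least one is a \emph{share site}. Every site is of one or both kinds. An input site $t$ carries a sign $x_t\in\{\pm1\}$, and a share site $t$ carries a sign $a_t\in\{\pm1\}$. The observed variable $Y_t$ consists of the signs at $t$.

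For a connected set $C$ of $G$, let $x_C$ be the vector of input signs in $T_C$. Fix a function $h_C$ of $x_C$ with values $\pm1$, and put
\[
\chi_C=h_C(x_C)\prod_{\text{share sites }t\in T_C}a_t .
\]
Let $P$ have the following density with respect to the uniform distribution on all signs:
\begin{equation}\label{eq:density}
\sum_{D\subseteq V}\ \prod_{C\in[D]}\varepsilon\chi_C .
\end{equation}
The term for $D=\emptyset$ equals one. Each of the other $2^n-1$ terms is at most $\varepsilon$ in absolute value, and has mean zero given the inputs. So $P$ is a positive distribution under which the inputs are uniform. Products of share signs over different sets of blocks are orthogonal, and hence
\begin{equation}\label{eq:mean}
E_P\,\chi_C=\varepsilon\qquad\text{for every connected set }C.
\end{equation}

\begin{lemma}\label{lem:markov}
Let $G'$ be a graph on the sites. Suppose that the share sites of $T_C$ form a connected set in $G'$ for every connected set $C$ of $G$, and that every other site is adjacent to a share site of its own block. Then $P\in\bB(G')$.
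\end{lemma}

\begin{proof}
Let $A$ be a set of sites, and let $V_A$ be the set of $v\in V$ whose share sites all lie in $A$. Averaging (\ref{eq:density}) over the share signs outside $A$ removes the terms with $D\not\subseteq V_A$. The remaining sum is a product over $K\in[V_A]$, and the factor for $K$ involves only sites in $T_K$. After averaging over the input signs outside $A$, that factor involves only $T_K\cap A$, which is connected in $G'$. The density of $Y_A$ thus factorizes over the components of $A$, and Lemma~\ref{lem:factor} applies.
\end{proof}

For a connected set $C$, put $d=2|C|$ and, in this section, $N=m^2$. An \emph{array} assigns a value $Y_t(i)$ to every $t\in T_C$ and $i\in\{1,\dots,N\}^d$, in such a way that each function $Y_t(\cdot)$ is constant in at least one of the $d$ coordinates. The following counterpart of Lemma~\ref{lem:lists} is proved in the Appendix.

\begin{lemma}\label{lem:arrays}
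For sufficiently large $m$, each $h_C$ can be chosen so that $\chi_C$ has average at most $\varepsilon/4$ over every array whose $N^d$ input vectors $x_C(i)$ are distinct.
\end{lemma}

\begin{proposition}\label{prop:sites}
Fix $G$ and $k\le\td(G)$. Let $m$ be sufficiently large, and choose the $h_C$ as in Lemma~\ref{lem:arrays}. Then $\dtv(P,Q)>\varepsilon/4$ for every distribution $Q$ of the site variables that belongs to $\bL(\cH_k)$.
\end{proposition}

\begin{proof}
Suppose that $\dtv(P,Q)\le\varepsilon/4$. All expectations below are under $Q$. By (\ref{eq:mean}) we have $E\chi_C\ge\varepsilon/2$, and each input sign has $|Ex_t|\le\varepsilon/2$, so that $\Var x_t\ge1/2$. Index the latent variables $U_H$ by their child sets $H$, which are sets of at most $k$ sites. How large $m$ must be will depend only on $n$ and $k$.

\emph{Step 1: weights.}
Reveal the latent variables in a fixed order. For an input site $t$, let $\nu_t(H)$ be the fraction of $\Var x_t$ contributed by the martingale increment at $U_H$. Then $\nu_t$ is a probability distribution on the sets $H$ that contain $t$. Let $W_v$ be the average of $\nu_t$ over the input sites of $T_v$. For any set $K$ of sites,
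\begin{equation}\label{eq:smallsets}
W_v\{H:H\subseteq K\}\le|K|/m .
\end{equation}

Let $J$ be a family of child sets. Redraw the variables $U_H$, $H\in J$, independently, and let $x_t'$ be the new value of $x_t$. The conditional expectation $\bar x_t=E(x_t\mid U_H,\,H\notin J)$ has zero increments at the members of $J$. Orthogonality of increments therefore gives
\[
4\Pr(x_t\ne x_t')=2E(x_t-\bar x_t)^2\ge2\nu_t(J)\Var x_t\ge\nu_t(J).
\]
We now use an inequality of Finner (1992). If events $E_t$ are determined by independent random variables, each of which is used by at most $k$ of the events, then $\Pr(\bigcap_tE_t)\le\prod_t\Pr(E_t)^{1/k}$. Applied to the events $\{x_t=x_t'\}$, it gives
\begin{equation}\label{eq:collision}
\Pr(\text{no input in $T_v$ changes})\le\exp\{-mW_v(J)/(4k)\}.
\end{equation}

\emph{Step 2: cores.}
Put $\rho=(2n)^{-k}$ and $\theta=\rho^2/(16nk)$. For each $v$, let $K_v$ be a set of sites that maximizes
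\[
\theta^{-|K|}\,W_v\{H:H\supseteq K\}.
\]
Comparison with $K=\emptyset$ shows that $|K_v|\le k$ and $W_v\{H\supseteq K_v\}\ge\theta^k$. If $|K_v|=k$, then $H\supseteq K_v$ forces $H=K_v$, which contradicts (\ref{eq:smallsets}) for large $m$. Hence
\begin{equation}\label{eq:core}
|K_v|\le k-1 .
\end{equation}
Let $W_v'$ be $W_v$ conditioned on $H\supseteq K_v$. By the maximality of $K_v$, each site outside $K_v$ belongs to $H$ with $W_v'$-probability at most $\theta$.

\emph{Step 3: separating the latent variables.}
Colour the sites independently and uniformly with the $2n$ colours $(v,s)$, where $v\in V$ and $s\in\{1,2\}$. Let $J_{v,s}$ be the family of sets $H\supseteq K_v$ such that all sites of $H\setminus K_v$ have colour $(v,s)$. The random number $W_v'(J_{v,s})$ has mean at least $\rho$. Its variance is at most the probability that two independent draws from $W'_v$ meet outside $K_v$, which is at most $k\theta$. By Chebyshev's inequality, the probability that one of these $2n$ numbers is below $\rho/2$ is at most $8nk\theta/\rho^2=1/2$. Fix a colouring for which none is.

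Delete from each $J_{v,s}$ the sets contained in $\bigcup_wK_w$. By (\ref{eq:smallsets}), for large $m$ we still have
\begin{equation}\label{eq:weight}
W_v(J_{v,s})\ge c:=\rho\theta^k/4 .
\end{equation}
The families are now disjoint, because each member has a site outside all the cores, and the colour of that site identifies the family. Also, a site outside $K_v$ belongs to members of at most one of $J_{v,1}$ and $J_{v,2}$.

\emph{Step 4: every connected set $C$ satisfies}
\begin{equation}\label{eq:root2}
T_C\cap\bigcap_{v\in C}K_v\ne\emptyset .
\end{equation}
Suppose this fails for $C$. Consider the $d=2|C|$ families $J_{v,s}$ with $v\in C$. For each site of $T_C$, one of these families has no member containing the site. For each family draw $N$ independent copies of the vector of its latent variables, and draw the remaining latent variables once. Evaluating the $Y_t$ at all $N^d$ combinations of copies gives an array. At each index, the entries have the distribution of $Y_{T_C}$ under $Q$.

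The latent variables at two different indices differ by a redraw that includes at least one whole family. By (\ref{eq:collision}) and (\ref{eq:weight}), all input vectors are distinct except with probability $N^{2d}e^{-cm/(4k)}$ at most. Lemma~\ref{lem:arrays} gives
\[
\varepsilon/2\le E\chi_C\le\varepsilon/4+m^{4d}e^{-cm/(4k)},
\]
which is false for large $m$. This proves (\ref{eq:root2}).

\emph{Step 5: the forest.}
Build an elimination forest of $G$ by choosing from each connected set $C$ a vertex whose block meets the intersection (\ref{eq:root2}). For every $w\in\br(v)$, the core $K_v$ then contains a site of $T_w$. By (\ref{eq:core}), all branches have at most $k-1$ elements. This contradicts $k\le\td(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(a) Let $T_v$ consist of $v$, as its only share site, and the $m$ pendant vertices at $v$, as its input sites. All variables are binary, and $P\in\bB(G^{+m})$ by Lemma~\ref{lem:markov}. Proposition~\ref{prop:sites} gives $\kappa_2(G^{+m})\ge\td(G)+1$. Eliminating the pendant vertices last gives $\td(G^{+m})\le\td(G)+1$, and $\kappa_2\le\td$ by Lemma~\ref{lem:suff}.

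(b) Apply the construction to the chain on $2^{k-1}$ vertices, which has tree-depth $k$. Let the blocks be consecutive runs of $m$ sites in a chain of $\ell=2^{k-1}m$ sites, and let every site be of both kinds. Each variable has four states. By Lemma~\ref{lem:markov} and Proposition~\ref{prop:sites}, for large $m$ the model of the long chain contains a distribution outside $\bL(\cH_k)$.

If $G$ contains a path on $\ell$ vertices, place this distribution on the path and make the other variables constant. The result lies in $\bB(G)$ but not in $\bL(\cH_k)$. Finally, a depth-first search forest is an elimination forest whose branches are paths. So every graph of tree-depth at least $\ell$ contains a path on $\ell$ vertices. Together with $\kappa_4\le\kappa_r\le\td$, this gives the last assertion.
\end{proof}

\section{Latent classes with signed weights}\label{sec:signed}

With finitely many latent classes, a distribution in $\bL(\cH)$ has the form
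\begin{equation}\label{eq:signed}
p(x)=\sum_{u_1,\dots,u_L}\ \prod_{\lambda}\omega_\lambda(u_\lambda)\prod_{v}p_v\big(x_v\mid (u_\lambda:v\in H_\lambda)\big),
\end{equation}
where the $p_v$ are conditional distributions and each $\omega_\lambda$ sums to one. Call (\ref{eq:signed}) a \emph{signed representation} if the class weights $\omega_\lambda$ may be negative. The $p_v$ are still required to be non-negative. With this one change, all the obstructions found above disappear.

\begin{theorem}\label{thm:signed}
For every bi-directed graph $G$ and all finite state spaces, a probability distribution belongs to $\bB(G)$ if and only if it has a signed representation with one latent variable for each edge of $G$.
\end{theorem}

\begin{proof}
Suppose no edge joins $A$ and $B$. After summing (\ref{eq:signed}) over the variables outside $A\cup B$, no latent variable occurs in factors from both $A$ and $B$. The sum factorizes, and so $X_A\ind X_B$.

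Conversely, let $P\in\bB(G)$. Isolated vertices can be drawn from their margins, so we may assume there are none. Fix a reference state $*$ for each variable. By inclusion and exclusion, a signed measure of total mass one is determined by its M\"obius parameters, that is, by the masses of the events $\{X_A=i_A\}$ in which no $i_v$ equals $*$. We shall match these.

A \emph{label} is a pair $\ell=(C,j_C)$, where $C=C(\ell)$ is connected and $j_C$ is a joint state of $X_C$ with no entry $*$. The latent variable of an edge $e=\{v,w\}$ has two halves, one for $v$ and one for $w$. Each half is a label or a blank. Choose weights of total mass one such that, for all labels $\ell$ and $\ell'$,
\[
\omega_e(\ell,\ell')=1_{\{\ell=\ell'\}},\qquad
\sum_y\omega_e(\ell,y)=1_{\{w\notin C(\ell)\}},\qquad
\sum_y\omega_e(y,\ell)=1_{\{v\notin C(\ell)\}} .
\]
Here the sums include the blank. The conditions can be met by solving for the entries that involve a blank, since these may be negative.

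Order the vertices. Suppose that all the halves belonging to $v$ show the same label $(C,j_C)$, and that $v\in C$. Then $X_v=j_v$ with probability $P(X_C=j_C)$ if $v$ is the first vertex of $C$, and with probability one if it is not. In all remaining cases $X_v=*$.

The mass of $\{X_A=i_A\}$ is a sum over the choice of a label for each $v\in A$. The edges within $A$ force the label to be a constant $(C,j_C)$ on each $K\in[A]$, so that $K\subseteq C$ and $j_K=i_K$. The edges leaving $A$ force $C$ to contain no neighbour of $K$ outside $K$. As $C$ is connected, $C=K$. Exactly one term remains, and it equals $\prod_{K\in[A]}P(X_K=i_K)$. By Lemma~\ref{lem:factor} this is $P(X_A=i_A)$.
\end{proof}

\begin{remark}
The negative weights cannot be kept bounded. Suppose $P$ has a signed representation on $\cH$, and let $M=\prod_\lambda\sum_u|\omega_\lambda(u)|$. Normalizing the absolute weights gives $Q\in\bL(\cH)$ with $P\le MQ$, and so $\dtv(P,Q)\le1-1/M$. By Theorem~\ref{thm:main}, a bound on $M$ that holds throughout the model, for all state spaces, exists only if $\cH$ covers an elimination forest.
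\end{remark}

\section{Related Work and Discussion}\label{sec:discussion}

The results closest to Theorem~\ref{thm:main} concern whether a model with hidden variables has any constraints beyond its own independences; see Fritz (2012), Henson et al.\ (2014) and Evans (2016, 2023). For bi-directed graphs they settle the case in which all child sets are cliques. Inclusions between models with hidden variables have been classified for three observed variables, and in part for four, by Ansanelli et al.\ (2025). Theorem~\ref{thm:main} decides the inclusion of any marginal independence model in any model of the form (\ref{eq:latent}), for any number of variables. General marginal independence models are studied algebraically by Boege et al.\ (2022). Their connected sets form a building set in the sense of Postnikov (2009), whose $B$-forests are the elimination forests used here.

For Gaussian variables, Richardson and Spirtes (2002, \S8.6) showed that latent variables need not reproduce a covariance graph model. Latent variables on the cliques do so exactly when the graph is chordal (Agler et al., 1988; Drton and Yu, 2010). Gaussian hidden causes therefore never need more children than the treewidth plus one. The appearance of tree-depth marks a point at which the analogy between Gaussian and discrete models breaks down.

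In probability theory, a distribution obeying the Markov property of a chain is called one-dependent. Such a process need not be a block factor of independent variables (Aaronson et al., 1989; Burton et al., 1993; Holroyd and Liggett, 2016). Those results exclude latent variables whose children lie within a bounded distance of one another. Theorem~\ref{thm:small}(b) excludes, on long finite chains, latent variables with a bounded number of children in arbitrary positions. These are the read-$k$ families of Gavinsky et al.\ (2015). The recursive sampling in Lemma~\ref{lem:suff} is not new; Spinka (2020) uses it on infinite graphs.

Several of our tools are adapted from other settings. The share equations (\ref{eq:share}) generalize the box of Popescu and Rohrlich (1994), along the lines of Barrett and Pironio (2005). Copying latent variables to form a grid is the basis of the inflation technique (Wolfe et al., 2019), and is related to lower bounds for multiparty communication (Babai et al., 1992). Lemma~\ref{lem:cover} is a measure-theoretic version of a decomposition of Kuratowski (1951). The cores in \S\ref{sec:binary} are chosen as in the theory of spread families (Alweiss et al., 2021). For Bell experiments, signed representations of all non-signalling distributions are due to Abramsky and Brandenburger (2011) and Al-Safi and Short (2013). The work closest to Theorem~\ref{thm:signed} is that of Becsi and Hoban (2026), who obtain signed representations in networks from tensor network decompositions.

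We have not obtained an exact criterion for each fixed state space, and Example~\ref{ex:three} shows that it would have to differ from (iii) in general. In particular, we do not know whether $\kappa_2$ is bounded on chains without pendant vertices. When the observed variables may also affect one another, Corollary~\ref{cor:td} gives only a necessary condition. Finally, both lower bounds rely on copying latent variables, so they leave open whether the same criterion holds for quantum common causes.

\section*{Appendix: Counting and covering lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Fix $C$, and let the values of $g_C$ be independent and uniform. For given $s$, write each non-empty $S_v$ as a list of length $s$, with repetitions if needed. There are at most $q^{2ns}$ choices of lists. There are at most $(s^n)^{3ns}$ ways to select $3ns$ tuples from their product. If the selected tuples have distinct vectors $x_C$, then they all satisfy (\ref{eq:share}) with probability $q^{-3ns}$. The conclusion therefore fails for this $s$ with probability at most
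\[
q^{2ns}\,s^{3n^2s}\,q^{-3ns}=(s^{3n}/q)^{ns}\le4^{-ns},
\]
because $s^{3n}\le N^{3n^2}\le q/4$. The sum of these bounds over $s\ge1$ is less than one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $L$, the case $L=1$ being trivial. Let $\Omega_1$ be the first factor of $\Omega$. Let $E'$ be the set of $(u_2,\dots,u_L)$ at which the $1$-section of $E$ has measure greater than $\gamma$. By Markov's inequality, $E'$ has measure at most $\gamma^{L-1}$. Partition it into $E'_2,\dots,E'_L$ by the induction hypothesis. Then $E_1=E\setminus(\Omega_1\times E')$ and $E_\lambda=E\cap(\Omega_1\times E'_\lambda)$, $\lambda\ge2$, have the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arrays}]
An array is specified by giving, for each of at most $(m+1)n$ sites, a coordinate in which it is constant and a table of $N^{d-1}$ entries, each with at most four values. Since $N=m^2$, the number of arrays is at most
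\[
\big(d\,4^{N^{d-1}}\big)^{(m+1)n}=\exp\{O(N^d/m)\},
\]
with a constant depending only on $n$. Let the values of $h_C$ be independent uniform signs. On a fixed array with distinct input vectors, the $N^d$ values of $\chi_C$ are independent uniform signs. By Hoeffding's inequality, their average exceeds $\varepsilon/4$ with probability at most $\exp(-\varepsilon^2N^d/32)$. For large $m$, the sum of these probabilities over all arrays is less than one.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. \emph{Ann. Probab.} 17, 128--143.
\item Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.} 13, 113036.
\item Agler, J., Helton, J. W., McCullough, S. and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra Appl.} 107, 101--149.
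\item Al-Safi, S. W. and Short, A. J. (2013). Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. \emph{Phys. Rev. Lett.} 111, 170403.
\item Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 795--815.
\item Ansanelli, M. M., Wolfe, E. and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.
\item Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45, 204--232.
\item Barrett, J. and Pironio, S. (2005). Popescu--Rohrlich correlations as a unit of nonlocality. \emph{Phys. Rev. Lett.} 95, 140401.
\item Becsi, P. and Hoban, M. J. (2026). Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372.
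\item Boege, T., Petrovi\'c, S. and Sturmfels, B. (2022). Marginal independence models. \emph{Proc. ISSAC 2022}. arXiv:2112.10287.
\item Burton, R. M., Goulet, M. and Meester, R. (1993). On 1-dependent processes and $k$-block factors. \emph{Ann. Probab.} 21, 2157--2168.
\item Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. \emph{Statist. Sci.} 8, 204--218.
\item Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. \emph{J. R. Stat. Soc. B} 70, 287--309. arXiv:0707.3794.
\item Drton, M. and Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. \emph{SIAM J. Matrix Anal. Appl.} 31, 2665--2680.
\item Evans, R. J. (2016). Graphs for margins of Bayesian networks. \emph{Scand. J. Stat.} 43, 625--648.
\item Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46, 2623--2656.
\item Evans, R. J. (2023). Latent-free equivalent mDAGs. \emph{Algebr. Stat.} 14. arXiv:2209.06534.
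\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.} 14, 103001.
\item Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 99--108.
\item Henson, J., Lal, R. and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043.
\item Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. \emph{Forum Math. Pi} 4, e9.
\item Kuratowski, K. (1951). Sur une caract\'erisation des alephs. \emph{Fund. Math.} 38, 14--17.
\item Ne\v{s}et\v{r}il, J. and Ossona de Mendez, P. (2012). \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer.
\item Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. \emph{Found. Phys.} 24, 379--385.
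\item Postnikov, A. (2009). Permutohedra, associahedra, and beyond. \emph{Int. Math. Res. Not.} 2009, 1026--1106.
\item Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Stat.} 30, 145--157.
\item Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Ann. Statist.} 30, 962--1030.
\item Spinka, Y. (2020). Finitely dependent processes are finitary. \emph{Ann. Probab.} 48, 2088--2117.
\item Wolfe, E., Spekkens, R. W. and Fritz, T. (2019). The inflation technique for causal inference with latent variables. \emph{J. Causal Inference} 7(2).
\item Wright, S. (1921). Correlation and causation. \emph{J. Agric. Res.} 20, 557--585.
\end{list}

\end{document}
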